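# Learning policies and transition models of Markov decision processes with square-root dependence on the condition number

Claude

*Autonomous unpublished manuscript*

**Keywords:** Policy learning, Transition models, Stationary distribution, Condition number, Computational lower bounds

## Abstract

We study how many stationary (state, action, next state) samples a polynomial-time algorithm needs in order to reproduce the long-run average of every bounded reward in a Markov Decision Process with a Boltzmann policy and Boltzmann transitions. Let $\kappa$ be the condition number of the observed chain, which plays the role of a mixing time. With $m$ samples, maximum likelihood can have regret of order $\sqrt{\kappa/m}$. We give an algorithm, based on a short sequence of convex programs, with regret of order $1/\sqrt m+\sqrt\kappa/m$. The omitted factors are logarithmic, or polynomial in the number of features and the inverse Fisher information. About $\sqrt\kappa$ transitions therefore suffice, far fewer than the chain needs to mix once. We also prove that no polynomial-time algorithm improves this rate unless parities can be learned from noisy examples. Without a lower bound on the Fisher information, the same assumption forces a sample size that is nearly linear in $\kappa$.

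## 1. Introduction

A Markov Decision Process (MDP) is usually fitted one transition at a time and then used to predict what happens over many transitions. The two time scales can be far apart. A cross-section of health records shows how patients change between consecutive visits, whereas a planner needs the long-run prevalence of each stage of the disease. Small errors in the fitted probabilities accumulate over the time the process takes to forget its past.

Xu, Zhu and Paschalidis [19] quantified this effect for Boltzmann policies and transition models learned from independent stationary tuples. An excess log-loss of $\varepsilon$ changes the average reward by $O(\kappa\sqrt\varepsilon)$, where $\kappa$ is a condition number of the fitted chain. Even at the parametric rate $\varepsilon\approx1/m$, this guarantee requires $m\gg\kappa^2$. The condition number is large precisely when long-run prediction is difficult, so it is important to know how much of this cost a tractable method must pay.

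We show that the answer is $\sqrt\kappa$. Logistic regression treats the visited states as given, and so ignores the fact that their distribution is stationary. Using this fact appears to require nonconvex optimization, because the stationary distribution is a complicated function of the parameters. We avoid this by a minimax alternative. Either some distribution is nearly stationary for *all* plausible parameters, and then it is accurate, or some test functions are informative under *all* plausible distributions, and then the data narrow down the parameters. One convex program decides which case holds.

### 1.1. Related Work

The bounds in [9,19] combine a log-loss guarantee with classical perturbation inequalities [4]. Hellinger distance can give a better dependence on the horizon. Lin, Liu and Smith [14] show that certain samplers tolerate one-step errors near the square root of their convergence rate. Foster, Block and Misra [7] show that log-loss behavior cloning can succeed with a horizon-independent number of trajectories. The number of observed transitions is then still at least the horizon.

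With known transitions, Rajaraman et al. [16] reduce the compounding of errors for deterministic tabular experts, using a number of whole trajectories that grows with the number of states. Zahavy et al. [20] use stationary samples to match a given list of reward features. Methods that train simulators to preserve long-run statistics appear in [6,12]. To our knowledge, no earlier polynomial-time method for general Boltzmann MDPs controls all rewards with a sample size that is sublinear in $\kappa$ and independent of the number of states.

Several of our ingredients have antecedents. Moment conditions derived from stationarity are used by Hansen and Scheinkman [10]. The construction of tests from least favorable distributions by convex optimization is developed in [8]. Our bound on the number of rounds is a volume argument in the style of [11], and our self-bounding variance estimate is related to [1]. Encoding noisy parities in a probabilistic automaton goes back to Kearns et al. [13]. Rohatgi et al. [17] prove computational barriers for misspecified autoregressive learning. In our lower bound the model is correctly specified, and the entire state, including every intermediate step of the encoded computation, is observed.

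### 1.2. Contributions

Let $d$ be the number of features and $\lambda$ a lower bound on the one-step Fisher information. Theorem 5.3 gives a polynomial-time algorithm with regret

$$\frac1{\sqrt m}+\frac{\sqrt{\kappa/\lambda}}{m},$$

up to logarithms and powers of $d$, whenever $\lambda m$ is at least a fixed positive power of $m$. Here $\kappa$ refers to the true chain, which need not be reversible or aperiodic. If the dynamics are known, the guarantee applies to the learned policy in the real system.

Theorem 6.3 shows that the term $\sqrt{\kappa/\lambda}/m$ is optimal for polynomial-time algorithms, up to powers of $d$, under the Learning Parity with Noise (LPN) assumption. Proposition 6.2 shows unconditionally that maximum likelihood needs quadratically more samples as a function of $\kappa$.

Our running time is polynomial in the number of states. Our sample size is polynomial in $d$, so we do not retain the logarithmic dependence on irrelevant features obtained in [19].

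Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 analyzes its two phases, Section 5 bounds the regret, and Section 6 proves the lower bounds. Section 7 concludes.

*Notational conventions:* A prime denotes transpose, and $\|\cdot\|_F$ is the Frobenius norm. For a distribution $p$ and a function $f$, we write $p(f)=\sum_xp(x)f(x)$. The span of $f$ is $\max f-\min f$. Matrices act on functions as on column vectors. Products of functions are pointwise, $\le$ is entrywise, and $\succeq$ is the semidefinite order. The letter $c$ denotes positive constants that may change from line to line and depend only on the expansion order $k$ of Section 3.

## 2. Problem Formulation

Let $\mathcal S$ and $\mathcal A$ be finite sets of states and actions. The policy and the transition probabilities have the form

$$\mu_\theta(a|s)\propto e^{\theta'\phi(s,a)},\qquad P_\xi(q|s,a)\propto P^{\rm b}(q|s,a)\,e^{\xi'\psi(s,a,q)}.$$

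The features $\phi\in[0,1]^n$ and $\psi\in[0,1]^N$ and the base kernel $P^{\rm b}$ are given as tables. In [19], $P^{\rm b}$ is uniform on the feasible next states. The case $N=0$ means that the dynamics are known.

Put $\zeta=(\xi,\theta)$, $d=N+n$ and $\mathcal X=\mathcal S\times\mathcal A$. State-action pairs form a Markov chain with matrix

$$M_\zeta\big((s,a),(q,b)\big)=P_\xi(q|s,a)\,\mu_\theta(b|q).$$

Its support does not depend on $\zeta$. We assume a single recurrent class, so every chain with this support has a unique stationary distribution. That of $M_\zeta$ is denoted by $\eta_\zeta$.

**Definition 1.** Let $M$ have the unique stationary distribution $\eta$. Its *condition number* is the largest span of a solution $f$ of

$$(M-I)f=\eta(\varphi)-\varphi \tag{1}$$

over all $\varphi:\mathcal X\to[0,1]$.

This number is the ergodic coefficient of the fundamental matrix, the smallest of the four condition numbers in [19]. We use the state-action chain, whose condition number exceeds that of the state chain by at most one.

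The true parameter is $\zeta^*$, and $\eta^*=\eta_{\zeta^*}$. We observe $m$ independent tuples with law $\eta^*(s,a)P_{\xi^*}(q|s,a)$. We are given $\kappa\ge1$ and $\lambda>0$ such that:

1. the condition number of $M_{\zeta^*}$ is at most $\kappa$;
2. the covariance $H$ of the score $\nabla_\zeta\ln[\mu_\theta(a|s)P_\xi(q|s,a)]$ at $\zeta^*$ satisfies $H\succeq\lambda I$.

For an estimated pair $(\hat P,\hat\mu)$ with stationary distribution $\hat\eta$, define

$$\mathrm{Reg}=\max_{|R|\le1}\,|\eta^*(R)-\hat\eta(R)|=\|\eta^*-\hat\eta\|_1 .$$

This is the regret of [19], taken over all bounded rewards at once.

## 3. Estimating the Policy and the Model

The first phase computes the maximum likelihood estimate $\zeta_0=(\xi_0,\theta_0)$ by logistic regression on half of the data. Write $M_0=M_{\zeta_0}$.

Fix an expansion order $k\ge1$ and a failure probability $\delta\in(0,1)$, and let $D=\binom{d+k}{k}$. For sufficiently large constants $c_0,c_1,c_2$, set

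$$\ell=\ln\frac{8\kappa dm}{\delta},\qquad \rho=c_0d\sqrt{\frac{\ell}{\lambda m}},\qquad \alpha=\lceil\log_2(8\kappa^2)\rceil,\qquad L=\max\{1,18\alpha^2\kappa\rho^2\},$$

$$J=\lceil c_1D\ln m\rceil,\qquad m_0=\Big\lfloor\frac m{2J}\Big\rfloor,\qquad \beta=c_2\sqrt{LD}\,\Big(\sqrt{\ell D/m_0}+\rho^k\Big).$$

Here $\rho$ will bound the error of $\zeta_0$, $J$ the number of rounds, and $m_0$ is the number of samples per round. We assume throughout that

$$m\ge c_3\,\ell^3\,(d^2/\lambda+D) \tag{2}$$

for a large constant $c_3$. This ensures that $3\alpha\rho\le1$, that $J\le m$, and that $m_0$ exceeds any required constant multiple of $\ell$.

**Plausible parameters.** For multi-indices $\gamma$ with $1\le|\gamma|\le k$, define

$$A_\gamma=\rho\,\partial^\gamma M_\zeta\big|_{\zeta=\zeta_0},\qquad w_\gamma(\zeta)=\frac{(\zeta-\zeta_0)^\gamma}{\rho\,\gamma!}.$$

Also put $A_0=M_0-I$ and $w_0(\zeta)=1$. For $w\in\mathbb R^D$ let $A[w]=\sum_\gamma w_\gamma A_\gamma$. Then $A[w(\zeta)]$ is the Taylor polynomial of $M_\zeta-I$. The algorithm maintains a positive definite matrix $\Sigma$ for which $w(\zeta^*)'\Sigma\,w(\zeta^*)$ stays small.

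**Plausible distributions.** Consider probability vectors $\nu(s,a,q)$, with marginals $p(s,a)$ and $p(s)$, that satisfy

$$\sum_{s,a}\nu(s,a,q)=p(q),$$

$$e^{-\rho}p(s)\mu_{\theta_0}(a|s)\le p(s,a)\le e^{\rho}p(s)\mu_{\theta_0}(a|s),$$

$$e^{-\rho}p(s,a)P_{\xi_0}(q|s,a)\le\nu(s,a,q)\le e^{\rho}p(s,a)P_{\xi_0}(q|s,a).$$

If $N=0$, replace the last line by $\nu(s,a,q)=p(s,a)P^{\rm b}(q|s,a)$. Let $\mathcal C$ be the polytope of the resulting distributions $p$ on $\mathcal X$.

The conditional distributions of $\nu$ define a policy and a transition model. Where the conditioning event has probability zero, we use those of $\zeta_0$. The distribution $p$ is stationary for the resulting chain, whose entries are within a factor $e^{2\rho}$ of those of $M_0$.

**The convex program.** For a stochastic matrix $M$, define

$$\Gamma_Mf(x)=\sum_yM(x,y)\,(f(y)-f(x))^2,\qquad W_Mf=((M-I)f)^2+\rho^2\,\Gamma_Mf,$$

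and write $W_0=W_{M_0}$. This function controls the variance of the moment conditions generated by $f$. Let $u_1,\dots,u_D$ be the columns of $U=\Sigma^{-1/2}$. For $p\in\mathcal C$ and $\mathbf f=(f_1,\dots,f_D)$ with $|f_i|\le\kappa/2$, put

$$F(p,\mathbf f)=\sum_{i=1}^Dp\Big(A[u_i]f_i-\frac\beta L\,W_0f_i\Big). \tag{3}$$

This is linear in $p$ and concave quadratic in $\mathbf f$. Projected gradient descent-ascent therefore solves $\min_p\max_{\mathbf f}F$ to duality gap $\beta$ in time polynomial in $|\mathcal X|$, $D$, $\kappa$ and $m$.

> **Algorithm 1.** Learning from likelihood and stationarity.
>
> **Initialization:** Set $\Sigma=I$. Split the second half of the data into $J$ batches of size $m_0$.
>
> **Likelihood phase:** Compute $\zeta_0$ from the first half.
>
> **Stationarity phase:** For $t=1,\dots,J$:
>
> 1. Find $(p,\mathbf f)$ with duality gap at most $\beta$ in (3).
> 2. If $F(p,\mathbf f)\le2\beta$, stop and return the pair $(\hat P,\hat\mu)$ associated with $p$.
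> 3. Otherwise use batch $t$ to estimate each entry $B_{i\gamma}=\eta^*(A_\gamma f_i)$ by median of means, with failure probability $\delta/(2JD^2)$. Call the resulting matrix $\hat B$.
> 4. Set $\hat\sigma=\operatorname{tr}(\hat BU)$ and replace $\Sigma$ by $\Sigma+D\hat B'\hat B/\hat\sigma^2$.
>
> If some $\hat\sigma\le0$, or if no round stops, return $(P_{\xi_0},\mu_{\theta_0})$.

## 4. Guarantees for the Two Phases

Every first partial derivative of $\ln\mu_\theta$ and $\ln P_\xi$ lies in $[-1,1]$. Changing $\zeta$ by $v$ therefore changes each entry of $\mu_\theta$, $P_\xi$ and $M_\zeta$ by a factor of at most $e^{\|v\|_1}$. The first lemma is a standard consequence; compare [2].

**Lemma 4.1.** *With probability at least $1-\delta/2$, we have $\|\zeta_0-\zeta^*\|_1\le\rho$, and hence $\eta^*\in\mathcal C$.*

**Proof.** Let $g$ be the score of one tuple and $\bar g$ its sample mean. Each coordinate of $H^{-1/2}g$ has mean zero, variance one and magnitude at most $\sqrt{d/\lambda}$. The Hessian of one tuple's negative log-likelihood at $\zeta^*$ is positive semidefinite, with trace at most $d$ and mean $H$. Let $\hat H$ be its sample mean. By (2), Bernstein's inequality and the matrix Chernoff bound [18], with probability at least $1-\delta/2$,

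$$\|H^{-1/2}\bar g\|_2\le r:=c\sqrt{d\ell/m},\qquad \hat H\succeq H/2 .$$

The Hessians consist of covariance matrices of features. So at $\zeta^*+v$ with $\|v\|_1\le1$, the empirical Hessian is at least $\hat H/e\succeq H/6$. The ellipsoid $\|H^{1/2}v\|_2\le13r$ lies in the $\ell_1$ ball of radius $13r\sqrt{d/\lambda}\le\rho\le1$. On its boundary, the empirical loss exceeds its value at $\zeta^*$ by at least $(13r)^2/12-13r^2>0$. By convexity the minimizer lies inside. ∎

**Lemma 4.2.** *If $\|\zeta-\zeta_0\|_1\le\rho$, then $\|w(\zeta)\|_2\le3$. Moreover, with $E_\zeta=M_\zeta-I-A[w(\zeta)]$, every $f$ satisfies*

$$\sum_\gamma(A_\gamma f)^2\le cD\,W_0f,\qquad (E_\zeta f)^2\le c\rho^{2k}\,W_0f,\qquad W_0f\le11\,W_{M_\zeta}f .$$

**Proof.** We have $\|w(\zeta)\|_1\le1+(e^\rho-1)/\rho\le3$.

Up to sign, the higher derivatives of $\ln M_\zeta(x,y)$ are joint cumulants of variables in $[0,1]$, or zero. Hence $|\partial^\gamma M_\zeta|\le cM_0$ throughout the ball for $|\gamma|\le k+1$. This gives $|A_\gamma|\le c\rho M_0$ for $\gamma\ne0$, and Taylor's theorem gives $|E_\zeta|\le c\rho^{k+1}M_0$. All these matrices have zero row sums. If $K$ has zero row sums and $|K|\le aM$ for a stochastic matrix $M$, then

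$$|Kf(x)|=\Big|\sum_yK(x,y)(f(y)-f(x))\Big|\le a\sqrt{\Gamma_Mf(x)}. \tag{4}$$

Together with $(A_0f)^2\le W_0f$, this proves the first two inequalities.

For the third, apply (4) with $|M_0-M_\zeta|\le2\rho M_\zeta$ to obtain $(A_0f)^2\le2((M_\zeta-I)f)^2+8\rho^2\Gamma_{M_\zeta}f$. Then use $\Gamma_{M_0}f\le e\,\Gamma_{M_\zeta}f$. ∎

**Lemma 4.3.** *Let $w^*=w(\zeta^*)$. With probability at least $1-\delta$, the conclusion of Lemma 4.1 holds, Algorithm 1 stops at Step 2, and at that time $w^{*\prime}\Sigma w^*\le J+9$.*

**Proof.** Assume the conclusion of Lemma 4.1, and consider a round that does not stop. By the bound on the duality gap, $F(\tilde p,\mathbf f)\ge\beta$ for every $\tilde p\in\mathcal C$, and in particular for $\eta^*$. Put

$$\sigma=\operatorname{tr}(BU)=\sum_i\eta^*(A[u_i]f_i),\qquad S=\sum_i\eta^*(W_0f_i).$$

Then $\sigma\ge\beta(1+S/L)$, which implies

$$\sigma>0,\qquad S\le L\sigma^2/\beta^2. \tag{5}$$

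Thus the test functions have a guaranteed signal-to-noise ratio under the unknown distribution.

From $m_0\ge c\ln(1/\delta')$ samples of variance $s^2$, the median of means has squared error at most $cs^2\ln(1/\delta')/m_0$ with probability $1-\delta'$ [15]. The current batch is independent of $\mathbf f$. Hence Lemma 4.2 shows that, with conditional probability at least $1-\delta/(2J)$,

$$\|\hat B-B\|_F^2\le c\,\ell DS/m_0 .$$

By a union bound, we may assume this in every round. Stationarity gives $\eta^*((M_{\zeta^*}-I)f_i)=0$. So $(Bw^*)_i=-\eta^*(E_{\zeta^*}f_i)$, and $\|Bw^*\|_2^2\le c\rho^{2k}S$. By (5) and the choice of $\beta$, for large $c_2$,

$$\|\hat B-B\|_F\le\frac{\sigma}{8\sqrt D},\qquad \|Bw^*\|_2\le\frac{\sigma}{8\sqrt D}.$$

Since $\Sigma\succeq I$, we have $\|U\|_F\le\sqrt D$, and so $\hat\sigma\ge7\sigma/8$. Since $\|w^*\|_2\le3$, we also have $\|\hat Bw^*\|_2\le\sigma/(2\sqrt D)$. Step 4 therefore increases $w^{*\prime}\Sigma w^*$ by at most one. Its initial value is at most 9.

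It remains to bound the number of rounds. Step 4 multiplies $\det\Sigma$ by

$$\det\!\Big(I+\frac{D}{\hat\sigma^2}(\hat BU)'(\hat BU)\Big)\ge1+\frac{D\|\hat BU\|_F^2}{(\operatorname{tr}\hat BU)^2}\ge2 .$$

On the other hand, $\|B\|_F^2\le cDS\le cm\sigma^2$, by (5) and $\beta^2\ge LD/m$. So Step 4 increases $\operatorname{tr}\Sigma$ by at most $cDm$. After $J\le m$ updates we would have

$$2^J\le\det\Sigma\le(\operatorname{tr}\Sigma/D)^D\le(1+cm^2)^D,$$

which is false for large $c_1$. ∎

## 5. Bounds on Regret

We now show that a distribution accepted at Step 2 is accurate. In the next two lemmas, $M$ is a stochastic matrix with stationary distribution $\eta$ and condition number at most $\kappa$. The distribution $p$ is stationary for some stochastic matrix $\tilde M$ with

$$e^{-3\rho}M\le\tilde M\le e^{3\rho}M. \tag{6}$$

Write $A=M-I$ and $W=W_M$, and define

$$T=\frac\kappa L=\min\Big\{\kappa,\frac1{18\alpha^2\rho^2}\Big\},\qquad G=(I-TA)^{-1}=\sum_{t\ge0}\frac{T^t}{(T+1)^{t+1}}M^t .$$

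The stochastic matrix $G$ runs the chain for a geometric time of mean $T$. Let $\operatorname{Var}_Gh=G(h^2)-(Gh)^2$.

**Lemma 5.1.** *If $f=Gh$ has span at most $\kappa$, then*

$$p(Wf)\le\frac{2}{T^2}\,p(\operatorname{Var}_Gh)+1 .$$

**Proof.** We have $h=f-TAf$, $\Gamma_Mf=A(f^2)-2fAf$ and $TGA=G-I$. Therefore

$$G\big[T^2(Af)^2+T\,\Gamma_Mf\big]=G(h^2-f^2)+(G-I)(f^2)=\operatorname{Var}_Gh .$$

Since $\rho^2\le1/T$, this gives $G(Wf)\le T^{-2}\operatorname{Var}_Gh$. As $0\le Wf\le2\kappa^2$, it now suffices to prove that

$$p(\varphi)\le2\,p(G\varphi)+1\qquad\text{whenever }0\le\varphi\le2\kappa^2. \tag{7}$$

Run $M$ from $p$ for an independent geometric time $t$ of mean $T$. Let $x_t$ be the endpoint, and let $X$ be the likelihood ratio of the path under $\tilde M$ to that under $M$. Then $\mathbb E\varphi(x_t)=p(G\varphi)$, while stationarity gives $\mathbb E[X\varphi(x_t)]=p(\varphi)$.

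Each increment of $\ln X$ lies in $[-3\rho,3\rho]$ and has nonpositive conditional mean. By Hoeffding's lemma, each step multiplies the $\alpha$-th moment of the likelihood ratio by at most

$$e^{9\alpha^2\rho^2/2}\le1+9\alpha^2\rho^2\le1+\frac1{2T}.$$

Averaging over $t$ gives $\mathbb EX^\alpha\le2$. Since $X\le2+2^{1-\alpha}X^\alpha$, we obtain $p(\varphi)\le2p(G\varphi)+2^{3-\alpha}\kappa^2$. The choice of $\alpha$ gives (7). ∎

**Lemma 5.2.** *Suppose that $\varepsilon>0$ and that every $f$ of span at most $\kappa$ satisfies*

$$p(Af)\le\varepsilon\,\big(1+p(Wf)/L\big). \tag{8}$$

*Then $\|p-\eta\|_1\le32\varepsilon$.*

**Proof.** We may assume $\varepsilon\le1/16$. Fix $\varphi:\mathcal X\to[0,1]$, and let $f$ solve (1), shifted so that $0\le f\le\kappa$. Put

$$h=f-TAf,\qquad V=p(\operatorname{Var}_Gh).$$

Then $Gh=f$, $|h-f|\le T$ and $|h|\le2\kappa$.

We bound $V$ by applying (8) to a second function. Let $h_2=h^2/(4\kappa)$ and $f_2=Gh_2$, both with values in $[0,\kappa]$. Since $h_2$ is a 1-Lipschitz function of $h$, we have $\operatorname{Var}_Gh_2\le\operatorname{Var}_Gh$. Lemma 5.1 then gives

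$$\max\{p(Wf),\,p(Wf_2)\}\le2V/T^2+1. \tag{9}$$

Moreover,

$$4\kappa T\,Af_2=G(h^2)-h^2=\operatorname{Var}_Gh+f^2-h^2\ge\operatorname{Var}_Gh-3\kappa T .$$

Integrate against $p$, and use (8), (9) and $L=\kappa/T\ge1$:

$$V\le3\kappa T+4\kappa T\varepsilon\Big(1+\frac{2V/T^2+1}{L}\Big)\le\frac72\kappa T+\frac V2 .$$

Thus $V\le7\kappa T$, and (9) gives $p(Wf)\le15L$. Applying (8) to $f$ yields

$$\eta(\varphi)-p(\varphi)=p(Af)\le16\varepsilon.$$

The maximum of the left side over $\varphi$ is $\|p-\eta\|_1/2$. ∎

**Theorem 5.3.** *Fix $k\ge1$ and assume (2). Algorithm 1 runs in time polynomial in $|\mathcal S|,|\mathcal A|,d,\kappa$ and $m$. With probability at least $1-\delta$,*

$$\mathrm{Reg}\le c\,\ell^3\,\big(1+\rho\sqrt\kappa\big)\Big(\frac{D^2}{\sqrt m}+D\rho^k\Big). \tag{10}$$

*On the same event the following statements hold.*

*(a) Every entry of $\hat\mu$ and $\hat P$ is within a factor $e^{2\rho}$ of its true value. If $N=0$, then $\hat P$ is the true kernel, so (10) bounds the regret of running $\hat\mu$ in the real system.*

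*(b) Let $k=1$, and let $\hat\zeta$ solve the convex quadratic program*

$$\min\{w(\zeta)'\Sigma w(\zeta):\|\zeta-\zeta_0\|_1\le\rho\}$$

*for the final $\Sigma$. If $M_{\hat\zeta}$ also has condition number at most $\kappa$, then the Boltzmann pair $(P_{\hat\xi},\mu_{\hat\theta})$ satisfies (10), with a larger constant.*

**Proof.** Work on the event of Lemma 4.3. Let $p$ be the accepted distribution, so that $\hat\eta=p$. The stopping rule and the bound on the duality gap give

$$F(p,\mathbf f)\le3\beta\qquad\text{for every admissible }\mathbf f. \tag{11}$$

Put $K=\sqrt{J+9}$. Consider any $\zeta$ such that $\|\zeta-\zeta_0\|_1\le\rho$, $w(\zeta)'\Sigma w(\zeta)\le K^2$, and $M_\zeta$ has condition number at most $\kappa$. We claim that

$$\|p-\eta_\zeta\|_1\le704K\beta. \tag{12}$$

Let $y=\Sigma^{1/2}w(\zeta)$, so that $w(\zeta)=\sum_iy_iu_i$ and $\|y\|_2\le K$. Take any $f$ of span at most $\kappa$. Adding a constant to $f$ changes none of the expressions below, so assume $|f|\le\kappa/2$. Substituting $f_i=y_if/K$ in (11) gives

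$$p\big(A[w(\zeta)]f\big)\le K\beta\,\big(3+p(W_0f)/L\big).$$

By Lemma 4.2 and the choice of $\beta$,

$$|p(E_\zeta f)|\le c\rho^k\sqrt{p(W_0f)}\le\beta\,\big(1+p(W_0f)/L\big).$$

Adding these inequalities and using $W_0f\le11W_{M_\zeta}f$ gives (8) for $M=M_\zeta$, with $\varepsilon=22K\beta$. Condition (6) holds because $p\in\mathcal C$. Lemma 5.2 now proves (12).

By Lemma 4.3 we may take $\zeta=\zeta^*$ in (12). The estimates

$$K\le c\sqrt{D\ell},\qquad \sqrt L\le c\,\ell\,(1+\rho\sqrt\kappa),\qquad \sqrt{\ell D/m_0}\le c\,\ell D/\sqrt m$$

then give (10). Part (a) follows from Lemma 4.1 and the definition of $\mathcal C$. For (b), $\zeta^*$ is feasible in the quadratic program, so (12) also applies to $\hat\zeta$. The triangle inequality finishes the proof. ∎

The additional hypothesis in (b) concerns the fitted chain, as in [19]. The main bound does not need it.

**Corollary 5.4.** *With $k=1$, the bound (10) gives*

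$$\mathrm{Reg}\le c\,\ell^4\Big(\frac{d^2}{\sqrt{\lambda m}}+\frac{d^3\sqrt\kappa}{\lambda m}\Big).$$

*So, up to logarithms, $d^4/(\lambda\varepsilon^2)+d^3\sqrt\kappa/(\lambda\varepsilon)$ samples suffice for regret $\varepsilon\in(0,1)$. For any fixed $k$, if $\lambda m\ge m^{1/k}$, then*

$$\mathrm{Reg}\le(d\ell)^{c}\Big(\frac1{\sqrt m}+\frac{\sqrt{\kappa/\lambda}}m\Big).$$

**Proof.** Substitute the value of $\rho$ in (10), noting that $\lambda\le1$. For the last bound, use $(\lambda m)^{-k/2}\le m^{-1/2}$. ∎

## 6. Lower Bounds

Both examples below have known dynamics and actions $\pm1$. Under every policy they enter a fixed start state within $\kappa$ steps. Their condition numbers are therefore at most $\kappa$. Indeed, the expected sum of $\varphi-\eta(\varphi)$ before the next entry solves (1) and lies in $[-\kappa\eta(\varphi),\,\kappa(1-\eta(\varphi))]$.

**Lemma 6.1.** *Let $Y$ be a sum of $r\ge1$ independent signs of mean $\chi\gamma$, where $\chi=\pm1$ and $0\le\gamma<1$. The law of $|Y|$ does not depend on $\chi$, and*

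$$\mathbb E[\operatorname{sign}Y\mid|Y|]=\chi\tanh(|Y|\operatorname{artanh}\gamma).$$

*Also, $\Pr(|Y|\ge\sqrt r/2)\ge c$ and $\chi\,\mathbb E\operatorname{sign}Y\ge c\min\{1,\gamma\sqrt r\}$.*

**Proof.** The first two statements follow from symmetry and from

$$\frac{\Pr(Y=y)}{\Pr(Y=-y)}=\Big(\frac{1+\gamma}{1-\gamma}\Big)^{\chi y}.$$

We have $\mathbb EY^2\ge\max\{r,r^2\gamma^2\}$ and $\mathbb EY^4\le c(r^2+r^4\gamma^4)$. The Paley–Zygmund inequality gives the third statement. The last follows from these and $\operatorname{artanh}\gamma\ge\gamma$. ∎

### 6.1. Maximum Likelihood

**Proposition 6.2.** *For every integer $\kappa\ge2$ there is an MDP with $d=1$ and $\lambda=1/4$ in which, for all $m$ above an absolute constant, logistic regression has regret at least $c\min\{1,\sqrt{\kappa/m}\}$ with probability at least $c$.*

**Proof.** The state consists of a clock and the sum $Y$ of past actions, and both are reset every $\kappa$ steps. Take $\phi(s,a)=\mathbf 1\{a=1\}$ and $\theta^*=0$. The reward $\operatorname{sign}Y$ has true average zero.

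The fitted mean action equals the sample mean $\bar a$. By Lemma 6.1, $1/(2\sqrt m)\le|\bar a|<1$ with probability at least $c$. The stationary clock is uniform, so the same lemma shows that the fitted average reward has magnitude at least $c\min\{1,|\bar a|\sqrt\kappa\}$. ∎

### 6.2. All Polynomial-Time Algorithms

For $z\in\{\pm1\}^d$ and $v\in\{0,1\}^d$, let $\chi_z(v)=\prod_{j:v_j=1}z_j$. A noisy example consists of a uniform vector $v$ and the label $\chi_z(v)$, flipped with probability $1/4$. We use the following standard assumption; see [3].

**Assumption (LPN).** *No randomized polynomial-time algorithm recovers a uniform $z$ from polynomially many independent noisy examples with probability at least $1/2$ for all large $d$.*

**Theorem 6.3.** *Assume LPN. Let $\kappa$, $m$ and $1/\lambda$ be polynomially bounded, polynomial-time computable integer functions of $d$ with*

$$20d\le1/\lambda\le m\le\kappa/d^3 .$$

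*No algorithm running in time polynomial in $|\mathcal S|,d,\kappa,m$ can, for all large $d$ and all instances of Section 2 with two actions and known dynamics, output a vector $\hat\eta$ such that*

$$\|\hat\eta-\eta^*\|_1\le d^{-3}\min\Big\{1,\frac{\sqrt{\kappa/\lambda}}m\Big\} \tag{13}$$

*with probability at least $2/3$.*

**Proof.** Suppose that such an algorithm exists. Take $I_0=100m^2$ noisy examples $(v_i,\tilde\chi_i)$, and write $\chi_i=\chi_z(v_i)$. We construct an MDP that computes $\chi_i$ by rotating an almost uniform dial. Because the dial remains almost uniform, observing the computation reveals very little.

*Construction.* Put

$$b=\lceil2000\sqrt{d\lambda m}\,\rceil,\qquad T_0=db^2,\qquad Q=8db,\qquad \omega=2\pi/Q,$$

$$\Lambda=\lfloor T_0/(6\lambda)\rfloor,\qquad r_0=\min\{\lfloor\kappa/\Lambda\rfloor,\lfloor b^2/d\rfloor\}.$$

Then $3dT_0\le\Lambda\le cd^2m$, and $r_0\ge2$ for large $d$.

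A cycle consists of $r_0$ rounds of $\Lambda$ steps, after which the process returns to its start state. On leaving that state, it draws a uniform index $i\le I_0$ and sets a counter $Y$ to zero. The state records $i$, $Y$, the time within the cycle, and a dial position $u\in\mathbb Z_Q$ when one is present. Each round proceeds as follows.

1. One step draws $u$ with probability $(1+b^{-1}\cos\omega u)/Q$.
2. Next come $d$ blocks of $T_0$ steps. In block $j$ the action is added to $u$ if $v_{ij}=1$, and has no effect otherwise.
3. One step adds to $Y$ a random sign of mean $\cos(\omega u-\pi\|v_i\|_1/2)$ and erases $u$.
4. The remaining steps only advance the clock.

The feature $\phi_j(s,a)$ equals one if $s$ lies in block $j$ and $a=1$, and equals zero otherwise. Choose $\theta^*_j=2z_j\operatorname{artanh}g$, where

$$g=\frac{\tan(\pi/(2T_0))}{\tan\omega}\le\frac4b .$$

The mean action in block $j$ is then $gz_j$.

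The tables have polynomial size and depend on the examples only through the vectors $v_i$. Computing their entries and the probabilities used below to polynomially many bits introduces only exponentially small errors, which we omit. The cycle length is at most $\kappa$, and

$$H=\frac{T_0}{\Lambda}\,\frac{1-g^2}{4}\,I\succeq\lambda I .$$

*The output of a round.* Let $\mathrm i$ be the imaginary unit. Initially $\mathbb Ee^{\mathrm i\omega u}=1/(2b)$. Each step of a block with $v_{ij}=1$ multiplies this expectation by

$$\cos\omega+\mathrm i\,gz_j\sin\omega=\varrho\,e^{\mathrm i\pi z_j/(2T_0)},$$

where $\varrho\in[\cos\omega,1]$ does not depend on $z$. The whole block multiplies it by $\varrho^{T_0}\,\mathrm iz_j$. The sign added to $Y$ therefore has mean

$$\chi_i\gamma_i,\qquad\text{where }\gamma_i=\frac{\varrho^{T_0\|v_i\|_1}}{2b}.$$

Since $\varrho^{dT_0}\ge1-dT_0\omega^2/2\ge1/2$, we have $1/(4b)\le\gamma_i\le1/(2b)$. Given $i$, the rounds are independent.

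*Simulating the data.* In a stationary tuple, the time and the index are independent and uniform. Given them, the counter, the dial and the action are independent. The dial's law is a mixture of rotations of its initial law, so its probabilities lie between $(1-1/b)/Q$ and $(1+1/b)/Q$.

Replace the dial by a uniform one and the action by a fair sign, and then draw the next state from the known kernel. The relative entropy of the true tuple with respect to this modified tuple is at most

$$\frac{dT_0+1}{\Lambda}\,(b^{-2}+g^2)\le\frac{408\,d\lambda}{b^2}.$$

By Pinsker's inequality, the two laws of $m$ tuples are within $0.01$ in total variation.

The modified tuple depends on $z$ only through the counter, which is a sum of $r<r_0$ signs of mean $\chi_i\gamma_i$. By Lemma 6.1 we can draw $|Y|$ without knowing $z$. If $|Y|\le b/2$, we give it a random sign of mean

$$2\tilde\chi_i\tanh(|Y|\operatorname{artanh}\gamma_i).$$

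This number lies in $[-1,1]$ because $\operatorname{artanh}\gamma_i\le1/b$. Since $\mathbb E[\tilde\chi_i\mid z,v_i]=\chi_i/2$, the sign has the correct conditional law.

Hoeffding's inequality and $r\le b^2/d$ give $\Pr(|Y|>b/2)\le2e^{-d/32}$. The $m$ sampled indices are distinct with probability at least $0.99$, and then their label noises are independent. Thus, conditionally on $z$ and the $v_i$, we generate the data to total variation $0.02+o(1)$. On these data the algorithm satisfies (13) with probability at least $0.64-o(1)$.

*Recovering $z$.* Let $R_i=\operatorname{sign}Y$ on states with index $i$, and $R_i=0$ elsewhere. Averaging Lemma 6.1 over the rounds gives

$$I_0\,\chi_i\,\eta^*(R_i)\ge\frac{c\sqrt{r_0}}{b}\ge\Delta:=c\,d^{-3/2}\min\Big\{1,\frac{\sqrt{\kappa/\lambda}}m\Big\}.$$

Predict $\chi_i$ by the sign of $\hat\eta(R_i)$. The functions $R_i$ have disjoint supports, so the fraction of wrong predictions is at most $\|\hat\eta-\eta^*\|_1/\Delta$. Under (13), this is $O(d^{-3/2})$.

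Finally choose $2d$ distinct indices at random. Under (13), all their predictions are correct with probability $1-o(1)$. Their vectors fail to span $\mathbb F_2^d$ with probability at most $2^{-d}$. Gaussian elimination therefore recovers $z$ with probability at least $0.64-o(1)$, contradicting LPN. ∎

**Corollary 6.4.** *Assume LPN and fix $\gamma>0$. No polynomial-time algorithm attains regret $\varepsilon$, with probability $2/3$ on every instance, from*

$$\kappa^{1/2-\gamma}\operatorname{poly}(d,1/\lambda,1/\varepsilon,\log|\mathcal S|)$$

*samples. The same holds for $\kappa^{1-\gamma}\operatorname{poly}(d,1/\varepsilon,\log|\mathcal S|)$ samples.*

**Proof.** Take $\varepsilon=d^{-3}$ and $m=d^a$ for a large fixed integer $a$. For the first claim let $\lambda=1/(20d)$ and $\kappa=m^2$. For the second let $\lambda=1/m$ and $\kappa=d^3m$. In both cases the proposed sample size is at most $m$ for large $d$, and the minimum in (13) equals one. ∎

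This barrier is computational. The construction has $2^d$ candidate distributions, so an exhaustive minimum-distance search [5] attains error $O(\sqrt{d/m})$ for every $\kappa$.

## 7. Conclusion

For Boltzmann MDPs with nondegenerate Fisher information, about $\sqrt\kappa$ stationary transitions suffice to reproduce every long-run average reward in polynomial time. Maximum likelihood can require order $\kappa$, and under LPN no polynomial-time method lowers the exponent below $1/2$. The improvement comes from moment conditions for stationarity that are chosen against the least informative plausible distribution.

Our upper and lower bounds differ by powers of the number of features. Determining those powers remains open, as does the question of how much of the improvement is compatible with a sample size that is logarithmic in the number of irrelevant features.
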